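\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ad}{\operatorname{Ad}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Generation of Paths of Logarithmic Length for a Dubins Vehicle on a Sphere with an Unknown Turning Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this article, open-loop paths are generated for a Dubins vehicle on a sphere whose constant turning radius is known only to lie in an interval $[r_1,r_2]\subset(0,1)$. The closed-form paths in \cite{gen} require the exact radius. It is shown that a single sequence of $O(\log(1/\varepsilon))$ left and right turns, of total length $O(\log(1/\varepsilon))$, attains a prescribed location and heading to within $\varepsilon$ for every radius in the interval. If $r_1<r_2$, this order of length is optimal unless the target can be attained without turning. More generally, for two forward rotations that depend analytically on one parameter in a compact interval, a necessary and sufficient condition is derived for all analytic targets to be attainable at logarithmic cost.
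\end{abstract}

\section{Derivation of Paths for an Unknown Turning Radius on a Sphere}

Let $R=(\mathbf X\ \ \mathbf T\ \ \mathbf N)$ be the Sabban frame of a vehicle on the unit sphere. Starting from the identity matrix $\one$, it evolves with the arc length $s$ according to
\begin{align}\label{eq:model}
R'(s)=R(s)\begin{pmatrix}0&-1&0\\1&0&-Uu(s)\\0&Uu(s)&0\end{pmatrix},\qquad |u(s)|\le1,\quad 0\le s\le\ell.
\end{align}
The commands $u=1$ and $u=-1$ produce left and right turns, $L$ and $R$, of radius $r=(1+U^2)^{-1/2}$. The command $u=0$ produces a great circular arc, whose rotation matrix is denoted by $R_G(\phi)$.

When $r$ is known, candidate shortest paths are available for $r\le\sqrt3/2$ \cite{darbha,new}, and their parameters can be computed analytically \cite{gen,li}. Here, $U$ is known only to lie in $[U_1,U_2]$, and the same command must serve all of its values. In the plane, a change of heading cannot be made accurate in this way, since the final heading is $U\int u\,ds$. On the sphere it can, and the cost is as follows. Throughout, matrices carry the operator norm.

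\begin{theorem}\label{thm:dubins}
Let $0<U_1<U_2$ and $R_f\in SO(3)$.
\begin{enumerate}
\item[(a)] There is a constant $C$ with the following property. For every $\varepsilon\in(0,\frac12]$, there is a command with values $\pm1$, having at most $C\log(1/\varepsilon)$ segments and length $\ell\le C\log(1/\varepsilon)$, for which
\begin{align}\label{eq:goal}
\|R(\ell)-R_f\|\le\varepsilon\quad\text{for all }U\in[U_1,U_2].
\end{align}
\item[(b)] Suppose that $d_0:=\min_\phi\|R_f-R_G(\phi)\|>0$. Define $\xi_0>0$ by $\cosh\xi_0=(U_2+U_1)/(U_2-U_1)$. Every measurable command satisfying Eq.~\eqref{eq:goal} has length
\begin{align}\label{eq:lower}
\ell\ge\frac{2}{e\,\xi_0(U_1+U_2)}\left(\log\frac1\varepsilon-(\xi_0+1)\log\frac2{d_0}\right).
\end{align}
\end{enumerate}
Hence, if $d_0>0$, the infimal length is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.
\end{theorem}

Part (a) is a case of a general result. Identify $\mathfrak{so}(3)$ and $\mathfrak{su}(2)$ with $(\mathbb R^3,\times)$ through axial vectors. Let $I$ be a compact interval of positive length, and let $A,B:I\to\mathbb R^3$ be analytic, that is, real analytic on a neighborhood of $I$. A \emph{path} is a product
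\begin{align}
W(p)=e^{t_1X_1(p)}\cdots e^{t_qX_q(p)},\qquad X_j\in\{A,B\},\quad t_j\ge0,
\end{align}
whose durations $t_j$ do not depend on $p\in I$. Its \emph{size} is $q+\sum_jt_j$. A target $F:I\to SO(3)$ is \emph{logarithmically reachable} if there is a constant $C$ such that, for every $\varepsilon\in(0,\frac12]$, some path of size at most $C\log(1/\varepsilon)$ satisfies $\sup_I\|W-F\|\le\varepsilon$.

\begin{theorem}\label{thm:general}
Let $A$ and $B$ be analytic. Every logarithmically reachable target is analytic. Every analytic target is logarithmically reachable if and only if
\begin{enumerate}
\item[(H)] $A\times B$ does not vanish on $I$, and the map $\iota=(|A|^2,|B|^2,|A+B|^2)$ is injective on $I$ with nowhere vanishing derivative.
\end{enumerate}
\end{theorem}

For Eq.~\eqref{eq:model}, $p=U$, $A=(U,0,1)$, and $B=(-U,0,1)$. Thus (H) holds, and Theorem~\ref{thm:dubins}(a) follows. Condition (H) also holds for $A,B=(\pm U,0,v)$ with a known turn rate $U>0$ and an unknown speed $v>0$. This is the equation of a two-level quantum system with an unknown frequency and one bounded input. It holds as well for $A,B=(\pm\sqrt{1-r^2},0,r)$ with $r\in(0,1)$, in which case the arc angles of \cite{gen} are prescribed in place of the arc lengths.

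\textbf{Remark (earlier work):} Steering a continuum of systems by one input is called ensemble control. Approximate controllability of the Bloch equation with unbounded inputs was established in \cite{lk,bcr}, and a planar unicycle was treated in \cite{bb}. Population inversion by one bounded input was proved in \cite{robin}, with error estimates polynomial in the slow time scales. Solovay--Kitaev recursions give arbitrarily accurate composite pulses \cite{bhc}. Logarithmic cost is obtained by polynomial synthesis \cite{slr,lyc}, which relies on rotations or phase shifts that are exactly independent of the parameter. In Theorem~\ref{thm:general}, both motions may depend on the parameter, and neither can be reversed. A logarithmic bound does not appear to have been known in this setting.

The construction has three stages. First, a fixed base path $M$ is chosen. Second, $M$ is slowly deformed into $M^2$, which yields a half-turn that reverses $M$. Third, the target is approached by successive corrections. Switching a slow deformation on and off smoothly gives bounds of the type $\log^{1+\alpha}(1/\varepsilon)$ with $\alpha>0$; see \cite{gmc}. To remove this loss, the deformation is switched abruptly, and the resulting error is cancelled by perturbing the nearby durations. This cancellation, Lemma~\ref{lem:cancel}, is the main step, and it also supplies the corrections.

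The letters $C$ and $a$ denote positive constants that may change from line to line. They do not depend on the accuracy parameters, including $\varepsilon,n,N,k,\gamma$. Analytic functions are extended holomorphically to a small bounded complex neighborhood $D$ of $I$, symmetric about the real axis. A path of size $O(n)$ is bounded by $e^{Cn}$ on $D$. The three-circles theorem, applied to ellipses whose foci are the ends of $I$, gives for holomorphic $F$
\begin{align}\label{eq:two}
\sup_I\|F\|\le e^{-an},\quad \sup_D\|F\|\le e^{Cn}\quad\Longrightarrow\quad\sup_{D'}\|F\|\le e^{-an/2},
\end{align}
where the neighborhood $D'$ of $I$ depends only on $I$, $D$, and $C/a$.

\subsection{Lower bound and necessary conditions}

\begin{proof}[Proof of Theorem~\ref{thm:dubins}(b)]
For a fixed command, $F(U)=R(\ell)-R_f$ is entire in $U$. The Hermitian part of the coefficient matrix in Eq.~\eqref{eq:model} has norm at most $|\Im U|$. Hence, $\|F(U)\|\le2e^{\ell|\Im U|}$. Put $U_c=(U_1+U_2)/2$ and $\Delta=(U_2-U_1)/2$. The function
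\[
m(\xi)=\max_{\phi\in\mathbb R}\log\|F(U_c-\Delta\cosh(\xi+i\phi))\|
\]
is convex, and $m(0)\le\log\varepsilon$. Since $F(0)=R_G(\ell)-R_f$, it follows that $m(\xi_0)\ge\log d_0$. Since $\Delta\sinh(\xi_0+1)\le eU_c$, it follows that $m(\xi_0+1)\le\log2+eU_c\ell$. Therefore,
\[
(\xi_0+1)\log d_0\le\log\varepsilon+\xi_0(\log2+eU_c\ell),
\]
which implies Eq.~\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of the necessary conditions in Theorem~\ref{thm:general}]
Let $W_n$ have size $O(n)$ and lie within $e^{-n}$ of $F$. By Eq.~\eqref{eq:two}, the series $\sum(W_{n+1}-W_n)$ converges uniformly on a complex neighborhood of $I$. Hence, $F$ is analytic, and $W_n\to F$ in $C^1(I)$.

If $A\times B$ vanishes at some $p$, all paths are rotations about one axis at that $p$. Otherwise, $\iota(p)$ determines the pair $(A(p),B(p))$ smoothly up to a common rotation, so the trace of any path is a smooth function of $\iota(p)$. If $\iota$ is not injective or has a critical point, no target whose trace has a nowhere vanishing derivative is a $C^1$ limit of paths. Hence, (H) is necessary.
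\end{proof}

In the rest of the article, (H) is assumed. Paths and the given analytic target are lifted to $SU(2)$. The given interval is renamed $I_0$, and $I$ denotes a slightly larger compact interval, with $I_0$ in its interior, on which the assumptions still hold. Finally,
\[
Z(\theta):=\operatorname{diag}(e^{i\theta/2},e^{-i\theta/2}).
\]

\subsection{Base path}

The base path is obtained from a density statement in which the size is not estimated. Its proof combines a chirped input, as in \cite{robin}, the polynomial argument of \cite{lk}, and averaging over the quaternion units, as in \cite{schl}.

\begin{lemma}\label{lem:dense}
Paths are dense in $C^1(I,SU(2))$.
\end{lemma}

\begin{proof}
For $l=0,1$, let $\mathcal W_l$ be the closure of the set of paths in $C^l(I,SU(2))$. It is a semigroup.

\emph{Step 1: $\mathcal W_0$ is a group.} Put $A_0=(A+B)/2$ and $A_1=(A-B)/2$. By the Trotter formula, $\mathcal W_0$ contains the propagator of $A_0+u(t)A_1$ for every continuous $u$ with $|u|\le1$. In an orthonormal frame depending on $p$, write $A_0=\omega e_3$ and $A_1=v_1e_1+v_3e_3$, where $\omega$ and $v_1$ are bounded below by positive constants. Identify the $e_1e_2$ plane with $\mathbb C$.

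For $K\ge1$ and small $\eta>0$, take $u=2\eta\cos\phi(t)$, where $\nu=\phi'$ increases linearly from $\frac12\min_I\omega$ to $2\max_I\omega$ in time $K/\eta^2$. Consider $x'=(A_0+uA_1)\times x$ with $x(0)=e_3$. In the frame rotated by $\phi$ about $e_3$, the angular velocity is
\[
(\omega-\nu)e_3+\eta v_1e_1+\eta\left(v_1e^{-2i\phi}+2v_3\cos\phi\,e_3\right).
\]
The last term is removed by a further rotation of the frame, with rotation vector
\[
\eta\left(\frac{iv_1}{\omega+\nu}e^{-2i\phi}+\frac{2v_3}{\nu}\sin\phi\,e_3\right).
\]
The angular velocity becomes $(\omega-\nu)e_3+\eta v_1e_1+\eta^2H+O(\eta^3)$, where $H$ is a trigonometric polynomial in $\phi$ of degree at most four, with coefficients smooth in $\nu$. Write its first two terms as $\lambda(\cos\beta\,e_3+\sin\beta\,e_1)$, where $\lambda^2=(\omega-\nu)^2+\eta^2v_1^2$. The angle $\beta$ increases from $O(\eta)$ to $\pi-O(\eta)$. The component $x_\parallel$ of $x$ along this direction and its complex transverse component $\zeta$ satisfy
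\begin{align}\label{eq:chirp}
x_\parallel'=\beta'\Re\zeta+\eta^2\Re\sum_{|m|\le4}q_m(\nu,\beta)e^{im\phi}\zeta+O(\eta^3),\qquad
\zeta'=i\lambda\zeta+O(\beta'+\eta^2),
\end{align}
with smooth $q_m$. All bounds are uniform in $p$.

The function $\beta'/\lambda=\eta v_1\nu'/\lambda^3$ is unimodal and is at most $C/K$. Integration by parts, using the second equation, therefore gives $\int\beta'\zeta\,dt=O(1/K+\eta)$.

For the $m$th term of the sum, note that $|\omega-\nu|+m\nu$ has two affine pieces as a function of $\nu$. Each has a nonzero integer slope or equals $\pm\omega$. Hence, $|\lambda+m\nu|\ge\eta^{1/3}$ outside at most two intervals of $\nu$ of length $O(\eta^{1/3})$. These intervals contribute $O(K\eta^{1/3})$ to the change of $x_\parallel$. Outside them, $q_m/(\lambda+m\nu)$ has magnitude $O(\eta^{-1/3})$ and total variation $O(\eta^{-2/3})$. Integration by parts bounds the remaining contribution by $O(K\eta^{4/3})$.

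Thus $x_\parallel$ changes by $O(1/K+K\eta^{1/3})$. Choosing $K$ large and then $\eta$ small gives $\Pi\in\mathcal W_0$ that maps $e_3$ arbitrarily close to $-e_3$, uniformly in $p$. Then $\Pi e^{tA_0}\Pi^3$ is arbitrarily close to $e^{-tA_0}$. Since $-A=B-2A_0$ and $-B=A-2A_0$, the Trotter formula gives $e^{-tA},e^{-tB}\in\mathcal W_0$.

\emph{Step 2: if $\mathcal W_l$ is a group, it equals $C^l(I,SU(2))$.} By the Trotter and commutator formulas, the maps $X$ with $e^{tX}\in\mathcal W_l$ for all real $t$ form a closed Lie algebra. It contains $A$, $B$, and $Y=A\times B$. The operators $\operatorname{ad}_A^2$, $\operatorname{ad}_B^2$, and $\operatorname{ad}_{A+B}^2$ multiply $fY$ by the negatives of the components of $\iota$, for any scalar function $f$. By (H), polynomials in $\iota$ are dense in $C^l(I)$. Hence, the algebra contains $fY$, $fA\times Y$, and $fB\times Y$ for all $f\in C^l(I)$. These span $C^l(I,\mathbb R^3)$, whose exponentials generate the connected group $C^l(I,SU(2))$.

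\emph{Step 3: $\mathcal W_1$ is a group.} Consider $\Psi(X)=XQ_1XQ_2XQ_3XQ_4$ on $SL(2,\mathbb C)$. Let $\mathbf i,\mathbf j,\mathbf k$ be the quaternion units. For
\[
(Q_1,Q_2,Q_3,Q_4)=(\mathbf i,\ \mathbf i^{-1}\mathbf j,\ \mathbf j^{-1}\mathbf k,\ \mathbf k^{-1}),
\]
the map $\Psi$ fixes $\one$, and its derivative there is $1+\Ad_{\mathbf i}+\Ad_{\mathbf j}+\Ad_{\mathbf k}=0$. For all nearby $Q_j$, it is therefore a contraction of a small closed ball about $\one$.

By Steps 1 and 2, the $Q_j$ can be chosen as paths that are this close to the constants on $I$, and hence on a complex neighborhood of $I$. Moreover, $Q_1$ can be required to begin with any given segment $e^{tA}$ or $e^{tB}$. The iterates $\Psi^m(\one)$ are paths and converge uniformly on that neighborhood. Their limit $X$ belongs to $\mathcal W_1$ and satisfies $Q_1XQ_2XQ_3XQ_4=\one$. Hence, the inverse of the given segment lies in $\mathcal W_1$. Step 2 completes the proof.
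\end{proof}

Fix $t_*>0$ with $t_*|A|<\pi$ on $I$. Take a rotation about $A\times B$ whose angle is a nonconstant affine function of $p$ with values in $(\pi,3\pi/2)$. By Lemma~\ref{lem:dense}, it can be approximated in $C^1$ by a path $M$ that begins with $e^{t_*A}$. The angle $\theta(p)$ of $M$ then lies in $(\pi,3\pi/2)$ and has nowhere vanishing derivative, and the axis of $M$ is nowhere parallel to $A$.

An analytic map from an interval or a rectangle into $SU(2)\setminus\{\pm\one\}$ can be written as $PZ(\theta)P^{-1}$, with analytic $P\in SU(2)$ and $\theta\in(0,2\pi)$. Indeed, a continuous eigenvector can be approximated by a polynomial, projected onto the eigenline, and normalized. Conjugating $A$, $B$, and the target by $P(p)$ does not change the problem, and neither does using $\theta$ as the parameter. Hence, it may be assumed that
\begin{align}\label{eq:base}
M(p)=Z(p),\qquad I\subset(\pi,3\pi/2),\qquad A_{12}(p)\ne0\ \text{ on }I,
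\end{align}
where $A_{12}$ is the upper right entry of the $2\times2$ matrix $A$. It should be noted that $e^{cA}M$ is a path whenever $|c|\le t_*$.

\subsection{Slowly varying path}

It is desired to deform $M$ into $M^2$ without meeting $\pm\one$. Let $M_{[s]}$ be the path $M$ with all durations multiplied by $s$, and put
\[
\mathcal M(p,s)=M\,M_{[s]}\,e^{s(1-s)\xi_1A}e^{s(1-s)\xi_2B}e^{s(1-s)\xi_3A},\qquad0\le s\le1.
\]
The vectors $A$, $B$, and $\Ad(e^{\tau B})A$ are independent when $0<\tau|B|<\pi$. Hence, for $0<s<1$ and small positive $\xi_j$, the derivative of $\mathcal M$ with respect to $\xi$ is invertible. The triples $(p,s,\xi)$ with $\mathcal M=\pm\one$ thus lie on a two-dimensional manifold, whose projection to the $\xi$ space has measure zero. Choosing $\xi$ outside this projection gives, on $I\times[0,1]$,
\[
\mathcal M=PZ(\theta)P^{-1},\qquad0<\theta<2\pi,
\]
with $P$ and $\theta$ analytic. Since $M^2=Z(-(4\pi-2p))$,
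\begin{align}\label{eq:ends}
\theta(p,0)=p,\quad P(p,0)\text{ is diagonal},\qquad\theta(p,1)=4\pi-2p,\quad P(p,1)\text{ is antidiagonal}.
\end{align}
The next lemma is a discrete form of the exponential averaging in \cite{neishtadt}.

\begin{lemma}\label{lem:slow}
For large $N$, there are holomorphic functions $P_N=P+O(1/N)$ and $\vartheta_N=\theta+O(1/N)$ on a fixed complex neighborhood of $I\times[0,1]$, with values in $SU(2)$ and $\mathbb R$ at real points, such that
\[
P_N(p,s)^{-1}\mathcal M(p,s)P_N(p,s+1/N)=Z(\vartheta_N(p,s))+O(e^{-aN}).
\]
\end{lemma}

\begin{proof}
Work on a neighborhood where $|e^{i\theta}-1|$ is bounded below. With $P$ in place of $P_N$, the left-hand side is $Z(\theta)e^E$, where $\|E\|\le\delta=O(1/N)$. Split $E=E_d+E_o$ into its diagonal and off-diagonal parts. The equation $Z(\theta)^{-1}YZ(\theta)-Y=E_o$ has an off-diagonal solution with $\|Y\|\le C\delta$. Replacing $P$ by $Pe^Y$ changes the left-hand side to
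\[
Z(\theta)\exp\left(E_d+Y(p,s+1/N)-Y(p,s)+O(\delta^2)\right).
\]
Absorb $E_d$ into $\theta$, and shrink the domain of $s$ by $(K+1)/N$. By the Cauchy estimate, the new error is at most $C\delta(1/K+\delta)$. This is at most $\delta/2$ for a large fixed $K$ and all large $N$. The step can be repeated a number of times proportional to $N$ while losing only half of the neighborhood. The changes of $P$ and $\theta$ sum to $O(1/N)$, and each step preserves the conditions at real points.
\end{proof}

\subsection{Perturbed path}

Small changes of the durations along a repeated path act, to first order, as real Fourier coefficients. The coefficients are first constructed for one function. The parameter $y$ below permits their decay to be tilted in either direction.

\begin{lemma}\label{lem:filter}
Let $Y=[x_1,x_2]$ and $Y_t=[x_1-t,x_2+t]$. Let $d>0$ be such that $Y_{5d}\cap\pi\mathbb Z=\emptyset$. Let $n$ be large and $|y|\le d/8$. For each $f$ holomorphic on $Y_{5d}+i[-d,d]$, there is a finitely supported real sequence $(b_m)$, depending $\mathbb R$-linearly on $f$, such that
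\begin{align}
|b_m|&\le\frac{C\sup|f|}{1+|m|}\,e^{-ym-3m^2/n},\label{eq:coef}\\
\sup_{x\in Y}\Big|\sum_mb_me^{imx}-f(x)\Big|+\Big|\sum_mb_m\Big|&\le e^{-an}\sup|f|.\label{eq:repr}
\end{align}
The constants depend only on $Y$ and $d$.
\end{lemma}

\begin{proof}
Let $\sup|f|=1$ and $\nu=n/12$, and put
\[
\chi(w)=\sqrt{\nu/\pi}\int_{Y_{2d}}e^{-\nu(w-t)^2}dt.
\]
On the line $\Im w=v$, one has $|\chi|\le e^{\nu v^2}$ and $\int|\chi'|\le2e^{\nu v^2}$. Further, $e^{\nu(v^2-4d^2)}$ bounds $|\chi-1|$ when $\Re w\in Y$, and bounds $|\chi|$ when $\Re w$ is an end of $Y_{4d}$.

Put $F(w)=f(w)\chi(w+iy)$ and $m_0=\lfloor\nu d\rfloor$. For $|m|\le m_0$, define
\[
\tilde b_m=\frac1{2\pi}\int_{Y_{4d}-i(y+m/(2\nu))}F(w)e^{-imw}\,dw,
\]
and set $\tilde b_m=0$ otherwise. On this segment, $|e^{-imw}|=e^{-ym-m^2/(2\nu)}$, while $\sup|F|+\int|F'|\le Ce^{m^2/(4\nu)}$. One integration by parts gives Eq.~\eqref{eq:coef} for $\tilde b_m$.

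Moving the segment to the real axis changes $\tilde b_m$ by $O(e^{-3\nu d^2})$. Hence, for real $x$,
\[
T(x):=\sum_m\tilde b_me^{imx}=\frac1{2\pi}\int_{Y_{4d}}F(w)\frac{\sin((m_0+\frac12)(w-x))}{\sin((w-x)/2)}\,dw+O(e^{-an}).
\]
Split the numerator into two exponentials. Move each to the half of the boundary of $Y_{4d}+i[-d/2,d/2]$ on which it decays. The residue contributes $F(x)$ if $x\in Y$, and there is no residue if $x\in(-Y)\cup\{0\}$. For these $x$, the integrands are $O(e^{\nu d^2(25/64-1/2)})$ on the horizontal sides and $O(e^{-3\nu d^2})$ on the vertical sides. Thus $T=f+O(e^{-an})$ on $Y$, and $T=O(e^{-an})$ on $(-Y)\cup\{0\}$. The sequence $b_m=2\Re\tilde b_m$ has the required properties, because $\sum b_me^{imx}=T(x)+\overline{T(-x)}$.
\end{proof}

For a sequence $f=(f_j)$ of bounded holomorphic functions on $D$, which may be constants or matrix valued, define
\begin{align}\label{eq:norm}
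\|f\|_n=\sum_je^{j^2/n}\sup_D\|f_j\|.
\end{align}

\begin{lemma}\label{lem:cancel}
Let $\theta$ be a real analytic function with $\theta'\ne0$ and $\theta\notin\pi\mathbb Z$ on $I$, and let $G$ be a $2\times2$ matrix function. Suppose that $\theta$, $G$, and $1/G_{12}$ are holomorphic and bounded on $D$. There are $\mu,\kappa,a,C>0$ such that the following holds for large $n$ and $J=\lfloor\mu n\rfloor$.

Let $\theta_j$, $G_j$, $s_j$ $(|j|\le J)$, and $S$ be holomorphic on $D$, where $G_j$ and $S$ are matrices and $\theta_j$ is real at real points. Assume that
\[
|\theta_0-\theta|,\quad|\theta_{j+1}-\theta_j|,\quad\|G_0-G\|,\quad\|G_{j+1}-G_j\|\ \le\ \kappa/n\quad\text{on }D,
\]
and that $\delta:=\|s\|_n+\sup_D\|S-\one\|\le n^{-1/2}$. Put $\Theta_0=0$ and $\Theta_{j+1}=\Theta_j+\theta_j$. Then there are real numbers $c_j$, with $\|c\|_n\le C\delta\log n$ and $|\sum c_j|\le e^{-an}$, for which the product
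\begin{align}\label{eq:V}
V=\prod_{j=-J}^JZ(\Theta_j)K_jZ(-\Theta_j),\qquad K_0=Se^{c_0G_0},\quad K_j=e^{c_jG_j}\ \ (j\ne0),
\end{align}
ordered from left to right, satisfies
\[
\Big|V_{12}-\sum_js_je^{i\Theta_j}\Big|\le e^{-an}\quad\text{on }I.
\]
\end{lemma}

\begin{proof}
Write $\langle f\rangle=\sum_{|j|\le J}f_je^{i\Theta_j}$ and $g_j=(G_j)_{12}$, and let $gc$ denote the sequence $(g_jc_j)$.

\emph{Step 1: the linear equation.} Choose an interval $Y$ slightly larger than $\theta(I)$ and a small $d\in(0,1)$, such that Lemma~\ref{lem:filter} applies and $\theta^{-1}$ maps a neighborhood of its rectangle into $D$. Put $\mu=d/16$. If $\kappa$ is small, the $g_j$ are bounded away from zero on $D$, and $\theta_j(I)\subset Y$. By Rouch\'e's theorem, each $\theta_j$ then has an inverse from that rectangle into $D$.

Given $f=(f_j)$, apply Lemma~\ref{lem:filter} to $(f_j/g_j)\circ\theta_j^{-1}$ with $y=2j/n$, and denote the coefficients by $b^j_m$. This choice of $y$ cancels the cross term in $(j+m)^2/n$, so that
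\begin{align}\label{eq:weight}
e^{(j+m)^2/n}|b_m^j|\le C\,\frac{e^{-2m^2/n}}{1+|m|}\,e^{j^2/n}\sup_D|f_j|.
\end{align}
For $|l|\le J$, define the $\mathbb R$-linear operators
\[
(\mathcal S_0f)_l=\sum_jb^j_{l-j},\qquad
(\mathcal Rf)_l=\sum_jb^j_{l-j}\left(g_je^{i(\Theta_j+(l-j)\theta_j-\Theta_l)}-g_l\right).
\]
By Eq.~\eqref{eq:weight}, $\|\mathcal S_0\|\le C\log n$. The assumptions give $|\Theta_{j+m}-\Theta_j-m\theta_j|\le\kappa m^2/n$ and $|g_{j+m}-g_j|\le\kappa|m|/n$. Hence, for $\kappa\le1$,
\[
\|\mathcal R\|\le C\kappa\sum_m\frac{m^2}{n}\,\frac{e^{-m^2/n}}{1+|m|}\le C\kappa.
\]
Fix $\kappa$ so that $\|\mathcal R\|\le\frac12$. By construction,
\[
\langle g\,\mathcal S_0f+\mathcal Rf\rangle=\sum_jg_je^{i\Theta_j}\sum_{m:\,|j+m|\le J}b^j_me^{im\theta_j}.
\]
On $I$, all exponentials here have modulus one. The omitted coefficients have total magnitude at most $Ce^{-J^2/n}\|f\|_n\log n$, by Eq.~\eqref{eq:weight}. By Eq.~\eqref{eq:repr}, the right-hand side is therefore $\langle f\rangle+O(e^{-an}\|f\|_n)$. Likewise, $\sum_l(\mathcal S_0f)_l=O(e^{-an}\|f\|_n)$. Consequently, $\mathcal S=\mathcal S_0(1-\mathcal R)^{-1}$ produces real sequences and satisfies
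\begin{align}\label{eq:solver}
\|\mathcal S\|\le C\log n,\qquad
\sup_I|\langle g\,\mathcal Sf-f\rangle|+\Big|\sum_l(\mathcal Sf)_l\Big|\le e^{-an}\|f\|_n.
\end{align}

\emph{Step 2: the nonlinear terms.} Write $K_j=\one+E_j$ and expand Eq.~\eqref{eq:V}. Each term of $V_{12}$ is a product of entries of distinct $E_j$. Its off-diagonal entries occur at an odd number of indices $j_1<\dots<j_{2q+1}$, and it carries the factor $\exp(i\sum_l(-1)^{l+1}\Theta_{j_l})$. Assign this term to the index
\[
j=\sum_l(-1)^{l+1}j_l\in[-J,J].
\]
Every convex sequence $\psi$ satisfies Szeg\H{o}'s inequality \cite{szego},
\[
\psi(j)\le\sum_l(-1)^{l+1}\psi(j_l).
\]
For three indices, this is the statement $\psi(j_1+j_3-j_2)-\psi(j_1)\le\psi(j_3)-\psi(j_2)$, and the general case follows by induction. For each $z\in D$, the sequence $\psi(j)=j^2/n+\Im\Theta_j(z)$ is convex, since $\kappa\le2$. Therefore,
\begin{align}\label{eq:szego}
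e^{j^2/n}\left|\exp\Big(i\sum_l(-1)^{l+1}\Theta_{j_l}-i\Theta_j\Big)\right|\le\prod_le^{j_l^2/n}\quad\text{on }D.
\end{align}
It follows that $V_{12}=\langle\Phi(E)\rangle$, where $\Phi$ is a polynomial map of sequences with linear part $((E_j)_{12})$. By Eq.~\eqref{eq:szego}, its part of degree $m$ comes from an $m$-linear map of norm at most $C^m$ with respect to $\|\cdot\|_n$. In particular, neither the domain $D$ nor the weight has to be weakened.

Let $\sigma$ be the sequence with $\sigma_0=S_{12}$ and all other entries zero. Expanding the exponentials in $K_j$ gives
\[
V_{12}=\langle gc+\sigma+Q(c)\rangle.
\]
On a ball $\|c\|_n\le\varrho$ with $\varrho$ small, $Q$ is bounded by $C(\varrho+\delta)^2$ and has Lipschitz constant at most $C(\varrho+\delta)$.

\emph{Step 3: the solution.} Consider the equation
\[
c=\mathcal S\big(s-\sigma-Q(c)\big).
\]
Since $\delta\log^2n\to0$, its right-hand side is a contraction of a ball of radius $C\delta\log n$ for large $n$. By Eq.~\eqref{eq:solver}, the fixed point has the stated properties.
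\end{proof}

The product in Eq.~\eqref{eq:V} will be used through the identity
\begin{align}\label{eq:telescope}
\prod_{j=-J}^JK_jZ(\theta_j)=Z(-\Theta_{-J})\,V\,Z(\Theta_{J+1}).
\end{align}

\subsection{Half-turn path}

\begin{lemma}\label{lem:half}
For large $n$, there is a path $\Pi$ of size $O(n)$ such that, uniformly in the integer $m\ge0$,
\[
\Pi M^m\Pi^3=M^{-m}+O(e^{-an})\quad\text{on }I.
\]
\end{lemma}

\begin{proof}
Let $N=Kn$, where $K$ is a large fixed integer. Suppressing $p$, define
\[
(M_j,P_{(j)},\theta_j)=
\begin{cases}
(M,\ P(0),\ p),&j<0,\\
(\mathcal M(j/N),\ P_N(j/N),\ \vartheta_N(j/N)),&0\le j<N,\\
(M^2,\ P(1),\ 4\pi-2p),&j\ge N,
\end{cases}
\]
and $G_j=P_{(j)}^{-1}AP_{(j)}$. By Lemma~\ref{lem:slow},
\[
P_{(j)}^{-1}M_jP_{(j+1)}=Z(\theta_j)S_{j+1}+O(e^{-aN}),
\]
where $S_j=\one$ except for $S_0=P(0)^{-1}P_N(0)$ and $S_N=P_N(1)^{-1}P(1)$. Both exceptions are $\one+O(1/N)$ on $D$. Consecutive differences of $\theta_j$ and of $G_j$ are also $O(1/N)$ on $D$, including at the two junctions.

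By Eqs.~\eqref{eq:base} and \eqref{eq:ends}, Lemma~\ref{lem:cancel} applies with all $s_j=0$ around $j=0$, and again around $j=N$. Here $K$ is chosen so large that the differences are at most $\kappa/n$ and the two index ranges, of radii $J$ and $J'$, are disjoint. Take the resulting $c_j$ on these ranges and $c_j=0$ between them, and put
\[
\Pi=\prod_{j=-J}^{N+J'}e^{c_jA}M_j.
\]
Each $M_j$ has bounded size and begins with $e^{t_*A}$, and $|c_j|\le t_*$ for large $n$. Hence, $\Pi$ is a path of size $O(n)$. On $I$, all factors are unitary, so errors add, and
\[
P(0)^{-1}\Pi P(1)=\prod_{j=-J}^{N+J'}S_je^{c_jG_j}Z(\theta_j)+O(Ne^{-aN}).
\]
By Eq.~\eqref{eq:telescope}, this is within $O(e^{-an})$ of a diagonal matrix. By Eq.~\eqref{eq:ends}, $\Pi$ is thus within $O(e^{-an})$ of an antidiagonal element of $SU(2)$. Such an element has order four and conjugates $Z(mp)$ to $Z(-mp)$.
\end{proof}

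\subsection{Correcting path}

Lemma~\ref{lem:cancel} prescribes only two of the three components of a rotation. All three will be corrected by an iteration, for which the error must be controlled on a complex domain that shrinks very little at each step.

Write $I_0=[p_0-\rho_0,p_0+\rho_0]$, and choose $\rho_1>\rho_0$ with $[p_0-\rho_1,p_0+\rho_1]\subset I$. For $0<h\le1$, define
\[
\Lambda_\rho=\{x+iy:\ |x-p_0|+|y|/h\le\rho\}.
\]

\begin{lemma}\label{lem:step}
For every sufficiently small $h$, there are $k_0$ and $C$ with the following property. Let $k\ge k_0$, $\gamma\ge1/k$, and $\rho_0\le\rho-\gamma<\rho\le\rho_1$. Let $E$ be holomorphic on $\Lambda_\rho$, with values in $SU(2)$ at real points and with $\|E-\one\|\le e^{-k}$. Then there is a path $W$ of size at most $Ck/\gamma^2$ such that
\[
\|W^{-1}E-\one\|\le e^{-3k/2}\quad\text{on }\Lambda_{\rho-\gamma}.
\]
\end{lemma}

Put $X=\log E=O(e^{-k})$. It suffices to construct a path of the stated size such that
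\begin{align}\label{eq:enough}
W=\one+X+O(k^Ce^{-9k/5})\quad\text{on }\Lambda_{\rho-\gamma}.
\end{align}
This is done in two cases.

\subsubsection{Case with off-diagonal $X$}

Let $f=X_{12}$, so that $X_{21}(z)=-\overline{f(\bar z)}$. Put $\eta=h\gamma/2$ and $\nu=k/\eta^2$, and define the entire function
\[
\tilde f(z)=\int_{p_0-\rho}^{p_0+\rho}f(w)\,e^{-\nu(z-w)^2}\,\frac{\sin(2\nu\eta(z-w))}{\pi(z-w)}\,dw.
\]
For $z\in\Lambda_{\rho-\gamma}$, let $\Gamma_\pm$ be the broken line from $p_0-\rho$ to $p_0+\rho$ with vertex $z\pm i\eta$. These lines lie in $\Lambda_\rho$, have slopes of magnitude at most one, and stay at distance at least $\eta/\sqrt2$ from $z$. Split the sine into two exponentials. For $w\in\Gamma_\pm$,
\[
\left|e^{-\nu(z-w)^2\mp2i\nu\eta(z-w)}\right|=e^{-\nu\eta^2}\left|e^{-\nu(z\pm i\eta-w)^2}\right|\le e^{-k}.
\]
Moving the two terms to their respective contours produces the residue $f(z)$. Therefore,
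\begin{align}\label{eq:ftilde}
\tilde f=f+O(ke^{-2k})\quad\text{on }\Lambda_{\rho-\gamma}.
\end{align}

The Fourier transform of the kernel is a Gaussian convolved with the indicator of an interval. Hence, $\tilde f(z)=\int_{\mathbb R}q(\xi)e^{i\xi z}d\xi$, where
\[
|q(\xi)|\le Ce^{-k}\nu^{-1/2}\int_{-2\nu\eta}^{2\nu\eta}e^{-(\xi-\tau)^2/(4\nu)}\,d\tau.
\]
Thus $\tilde f=\sum_{j\in\mathbb Z}s_je^{ijz}$, with $s_j(z)=\int_j^{j+1}q(\xi)e^{i(\xi-j)z}d\xi$. Put $n=\lceil K\nu\rceil$, where $K\ge160$ is a constant to be fixed below. For $\xi\in[j,j+1]$ and $|\tau|\le2\nu\eta$, one has $j^2\le2+4\tau^2+4(\xi-\tau)^2$ and $4\tau^2/n\le k/10$. It follows that
\[
\|s\|_n\le C\nu\eta\,e^{-9k/10}\le Ck^2e^{-9k/10}.
\]
Since $k\le n\le Ck^3$, Lemma~\ref{lem:cancel} applies for large $k$ to the terms with $|j|\le J$, with $\theta_j(z)=z$, $G_j=A$, and $S=\one$. The other terms sum to at most $e^{-J^2/n}$ on $I$. Hence,
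\[
V_{12}=\tilde f+O(e^{-an})\quad\text{on }I,\qquad\|c\|_n\le Ck^3e^{-9k/10}.
\]
By Eq.~\eqref{eq:telescope},
\[
V=M^{-J}\Big(\prod_{j=-J}^Je^{c_jA}M\Big)M^{-J-1}.
\]
Replacing the two negative powers according to Lemma~\ref{lem:half} gives a path $W$ of size $O(n)=O(k/\gamma^2)$, with $W=V+O(e^{-an})$ on $I$.

On $D$, the functions $W$, $V$, and $\tilde f$ are bounded by $e^{Cn}$. For $\tilde f$, this follows from $\|s\|_n\le1$ and $|jy|-j^2/n\le ny^2/4$. By Eq.~\eqref{eq:two}, both $W-V$ and $V_{12}-\tilde f$ are $O(e^{-an})$ on a neighborhood $D'$ of $I$. The constants in these estimates in terms of $n$ come only from Lemmas~\ref{lem:cancel} and \ref{lem:half}. Hence, $a$ and $D'$ do not depend on $h$ or $K$. Now take $h$ so small that $\Lambda_{\rho_1}\subset D'$, and $K$ so large that $an\ge2k$. By Eq.~\eqref{eq:ftilde} and the relation $V_{21}(z)=-\overline{V_{12}(\bar z)}$, Eq.~\eqref{eq:enough} holds for the off-diagonal entries.

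It remains to estimate the diagonal entries. In the expansion of $V_{11}$, the phase factors are $e^{i(j_1-j_2+\dots-j_{2q})z}$ with increasing indices. They have modulus at most one when $\Im z\le0$. On that half of $\Lambda_{\rho-\gamma}$,
\[
V_{11}=1+A_{11}\sum_jc_j+O(\|c\|_n^2)=1+O(k^6e^{-9k/5}).
\]
The equation $V_{11}V_{22}=1+V_{12}V_{21}$ gives the same estimate for $V_{22}$ there. The relation $V_{22}(z)=\overline{V_{11}(\bar z)}$ gives both estimates on the other half. This proves Eq.~\eqref{eq:enough}.

\subsubsection{Case with general $X$}

Let $L=e^{t_*A}$, and let $e_3$ be the unit axial vector of $M$, so that the off-diagonal matrices form the plane $e_3^\perp$. The angle of $L$ lies in $(0,\pi)$, and its axis is not parallel to $e_3$. Hence, the projection $v(p)$ of $\Ad(L)^{-1}e_3$ onto $e_3^\perp$ does not vanish on $I$. Put
\[
X_2=\frac{X\cdot e_3}{v\cdot v}\,v,\qquad X_1=X-\Ad(L)X_2,
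\]
where the dot product is extended bilinearly. For small $h$, both functions are holomorphic, off-diagonal, and $O(e^{-k})$ on $\Lambda_\rho$. The previous case gives paths $W_1$ and $W_2$ for them, and $W_1LW_2L^{-1}$ satisfies Eq.~\eqref{eq:enough}.

Finally, $M=LM'$ for a path $M'$, so $L^{-1}=M'M^{-1}$. By Lemma~\ref{lem:half} and Eq.~\eqref{eq:two}, $L^{-1}$ can be replaced by a path of size $O(k)$ with error $O(e^{-2k})$ on a fixed neighborhood of $I$. This completes the proof of Lemma~\ref{lem:step}. \qed

\subsection{Complete path}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:general}]
Let $F:I\to SU(2)$ be the lifted target. Since its image is a curve, it omits some element $-e^{X_0}$. Then $F=e^{X_0}e^X$, where $X$ is the principal logarithm of $e^{-X_0}F$ and is analytic. Choose $h$ so that Lemma~\ref{lem:step} applies and $X$ is holomorphic on $\Lambda_{\rho_1}$. Increase $k_0$ so that $3/k_0\le(\rho_1-\rho_0)/2$.

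For a large fixed integer $m$, each factor of $F=(e^{X_0/m})^m(e^{X/m})^m$ is within $e^{-k_0}$ of $\one$ on $\Lambda_{\rho_1}$. Sizes and errors on $I_0$ add under concatenation. It therefore suffices to treat one such factor $E_0$.

Let $k=\log(1/\varepsilon)$ and $k_i=(3/2)^ik_0$, and let $l$ be the first index with $k_l\ge k$. For $i<l$, put
\[
\gamma_i=\frac1{k_i}+b\Big(\frac{k_i}{k}\Big)^{1/4},\qquad b=\frac{\rho_1-\rho_0}{2}\Big(1-(2/3)^{1/4}\Big).
\]
Then $\sum_{i<l}\gamma_i\le\rho_1-\rho_0$. Apply Lemma~\ref{lem:step} successively with $(k_i,\gamma_i)$, obtaining paths $W_i$ and errors $E_{i+1}=W_i^{-1}E_i$. On $I_0$,
\[
\|W_0W_1\cdots W_{l-1}-E_0\|=\|E_l-\one\|\le e^{-k_l}\le\varepsilon.
\]
The total size is at most
\[
C\sum_{i<l}\frac{k_i}{\gamma_i^2}\le\frac{C}{b^2}\sum_{i<l}\sqrt{k_ik}=O(k)=O(\log(1/\varepsilon)).
\]
This proves Theorem~\ref{thm:general}, and hence Theorem~\ref{thm:dubins}(a).
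\end{proof}

\textbf{Remark:} For an unknown speed $v\in[v_1,v_2]$ with $0<v_1<v_2$, the proof of Eq.~\eqref{eq:lower} applies with $v$ in place of $U$. At $v=0$, the vehicle turns on the spot. Hence, the infimal travel time is $\Theta(\log(1/\varepsilon))$ for every fixed target whose location differs from the initial one.

\textbf{Remark:} The upper and lower bounds agree in their order in $\varepsilon$ only. The constant in the upper bound depends on the system, the interval, and the target, and it has not been estimated. No minimum duration is imposed on the segments, and the case of two or more independent unknown parameters is not covered.

\end{document}
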